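# A Short Proof of the Maximum Margin Coreset Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Har-Peled, Roth and Zimak that greedy selection finds a maximum margin coreset of size $O((R/\rho^*)^2/\epsilon)$. We prove it for the same algorithm, stopping rule and running time by showing that a single quantity, never larger than $1/\epsilon$, grows by a fixed amount with each added example. The proof is self-contained and uses no duality, step sizes, auxiliary lemma on sequences, or division into stages. It applies to hyperplanes with or without a bias term.

## 1 Introduction

A support vector machine (SVM) finds the hyperplane that separates a labeled sample with the largest margin. On a large sample, it is attractive to train on a few well-chosen examples instead. These examples form a *coreset* if the hyperplane trained on them has nearly optimal margin on the whole sample.

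Har-Peled, Roth and Zimak [HRZ07] analyzed the natural greedy construction: train on a working set, add the example of smallest margin, and repeat. Suppose the data have norm at most $R$ and optimal margin $\rho^*$. Their main result (Lemma 3.1 there) is that the construction stops after $O((R/\rho^*)^2/\epsilon)$ rounds with margin at least $(1-\epsilon)\rho^*$.

A perceptron-style count gives $1/\epsilon^2$, so the difficulty lies in obtaining $1/\epsilon$. The original proof and the later Frank–Wolfe proofs [Cla10; GJ09; Jag11] work with the dual problem and proceed in two stages. They first show that the optimal margin of the working set approaches $\rho^*$. They then argue separately that some later hyperplane passes the stopping test.

In this paper we follow only the length of the SVM weight vector. The worst constraint violation bounds from below how much this length grows in the next round. It also bounds from above how much the length can still grow in total. For a suitable potential the violation cancels between the two bounds, and the theorem follows. The growth inequality comes from Li and Long [LL02], and the form of the potential comes from the work of Bădoiu and Clarkson on enclosing balls [BC03].

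Section 3 gives the algorithm and the bound, and compares the proof with earlier ones. Section 4 adds a bias term. The appendix contains the complete proofs, which rely on no cited result.

## 2 Preliminaries

Let $D$ be a set of $M$ examples $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$, and let $R=\max_{(\mathbf x,y)\in D}\|\mathbf x\|$. The *margin* of a vector $\mathbf w\neq0$ on a nonempty set $S\subseteq D$ is

$$\rho(\mathbf w,S)=\min_{(\mathbf x,y)\in S}\frac{y(\mathbf w\cdot\mathbf x)}{\|\mathbf w\|}.$$

The data are assumed separable, that is, $\rho^*=\max_{\mathbf w}\rho(\mathbf w,D)>0$.

We use the usual normalization of the SVM. Consider the nonempty closed convex set

$$F(S)=\{\mathbf w : y(\mathbf w\cdot\mathbf x)\ge1\text{ for all }(\mathbf x,y)\in S\}.$$

A ray from the origin meets $F(S)$ exactly when its margin $\rho$ on $S$ is positive, and it first does so at length $1/\rho$. The shortest vector of $F(S)$, written $\mathrm{SVM}(S)$, is therefore the maximum margin hypothesis for $S$. Its margin on $S$ is $1/\|\mathrm{SVM}(S)\|$. We write $T(m)$ for the time needed to compute it on at most $m$ examples.

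**Definition 2.1 (Maximum margin coreset)** Given $\epsilon\in(0,1)$, a set $C\subseteq D$ is a *coreset* if $\rho(\mathrm{SVM}(C),D)\ge(1-\epsilon)\rho^*$.

## 3 Coreset Learning Algorithm

Figure 1 gives the algorithm of [HRZ07] in this normalization. The number $\delta_i$ is the largest amount by which $\mathbf w_i$ violates a constraint of $F(D)$, so

$$\rho(\mathbf w_i,D)=\frac{1-\delta_i}{\|\mathbf w_i\|}=(1-\delta_i)\,\rho(\mathbf w_i,C_i).\tag{1}$$

Thus the test $\delta_i\le\epsilon$ is the original stopping rule, which compares the margin on $D$ with the margin on the working set.

```
Algorithm CORESET SVM
INPUT:   Data D, parameter ε ∈ (0,1)
OUTPUT:  A coreset and its classifier
begin
  C_1 = { any one example of D }
  For i = 1, 2, ...
    w_i   = SVM(C_i)
    (x,y) = an example of D minimizing y(w_i · x)
    δ_i   = 1 − y(w_i · x)
    if δ_i ≤ ε, return C_i and w_i
    C_{i+1} = C_i ∪ {(x,y)}
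end
```

Figure 1: The greedy coreset construction.

**Lemma 3.1** *For every separable data set $D$ and every $\epsilon\in(0,1)$, the algorithm in Figure 1 returns a coreset $C$ of size*

$$|C|\le1+\frac{8(R/\rho^*)^2}{\epsilon}$$

*in time $O(Md|C|+|C|\,T(|C|))$.*

*Proof sketch (full proof in Appendix A.1):* Scale the data so that $\rho^*=1$. Then $\|\mathbf w_i\|\le1$, so the gap $g_i=1+\epsilon-\|\mathbf w_i\|$ is always at least $\epsilon$. In a round that adds an example, the gap is at most $2\delta_i$ and shrinks by at least $\delta_i^2/(2R^2)$. Hence $1/g_i$ grows by at least $1/(8R^2)$, whatever the value of $\delta_i$, and it cannot pass $1/\epsilon$. ■

The companion bound of [HRZ07] for a weaker selection rule is a by-product.

**Corollary 3.2** *Suppose each round adds an arbitrary example with $y(\mathbf w_i\cdot\mathbf x)<1-\epsilon$, and the algorithm halts when there is none. Then it returns a coreset of size at most $1+(R/\rho^*)^2/\epsilon^2$.*

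*Proof:* Scale so that $\rho^*=1$. Inequality (3) of the appendix holds with $\delta_i$ taken to be the violation of whichever example is added. So each addition raises $\|\mathbf w_i\|^2$ by at least $\epsilon^2/R^2$, while $\|\mathbf w_i\|^2\le1$ throughout. The stopping rule is unchanged, so the output is a coreset. ■

### 3.1 Related Work

The proof in [HRZ07] expresses the margin through the distance between two convex hulls and bounds its decrease using similar triangles. A lemma on sequences, proved by repeated halving, shows that the margin of the working set falls to $(1+\epsilon)\rho^*$. A second argument bounds the remaining rounds, and a reflection of the data handles hyperplanes through the origin. Har-Peled later gave a simplified algorithm and analysis for the active setting [Har15], with a bound of order $1/\epsilon^2$.

Clarkson [Cla10] placed such results in the Frank–Wolfe framework. Gärtner and Jaggi [GJ09] developed this view for polytope distance and SVMs, with matching lower bounds on coreset size. The analysis has three parts, laid out in [Jag11, Section 3]:

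1. an estimate for a step of chosen length in the dual problem;
2. an induction showing that the objective value converges;
3. a second stage that finds an iterate with small duality gap.

The last part is needed there because a working set of nearly optimal value need not be a coreset. For the positive examples $(1,t)$ and $(1,-1)$ with $0<t<1$, we have $\rho^*=1$. The first example alone has optimal margin $1+O(t^2)$, yet its classifier has margin below $1-t$ on the pair.

Single-stage analyses are known for a different quantity, the gap to the best bound seen in any round so far [TVSL10; FG16]. For the SVM these also go through the dual, using a line search or a schedule of step sizes. Our proof bounds the stopping time of Figure 1 directly, and never forms the dual problem or a trial step.

Two ideas in the proof are borrowed. Inequality (3) is the argument behind Li and Long's mistake bounds for online maximum margin learning [LL02]. Used alone, it gives only Corollary 3.2. The potential is modeled on that of Bădoiu and Clarkson [BC03], who track the reciprocal of the gap between the current radius of a ball and $(1+\epsilon)$ times the optimal radius. Their theorem was applied to SVMs in [TKC05], through a reduction that requires feature vectors of equal norm. Our contribution is to join the two ideas through inequality (2), which gives the $1/\epsilon$ bound for arbitrary data without any reduction.

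## 4 Learning with a Bias Term

The appendix of [HRZ07] also treats classifiers $\mathrm{sign}(\mathbf w\cdot\mathbf x+b)$. For this setting, assume that both labels occur in $D$, and replace $y(\mathbf w\cdot\mathbf x)$ by $y(\mathbf w\cdot\mathbf x+b)$ in the margin and in Figure 1. Let $F(S)$ consist of those $\mathbf w$ that satisfy the constraints of $S$ for some $b$. When $S$ contains both labels, this says that $\mathbf w\cdot(\mathbf x^+-\mathbf x^-)\ge2$ for every positive $\mathbf x^+$ and negative $\mathbf x^-$ in $S$. So $F(S)$ is again closed and convex, and $\mathrm{SVM}(S)$ is its shortest vector together with the corresponding bias.

**Lemma 4.1** *With a bias term, the algorithm started from one example of each label returns a coreset $C$ of size at most $2+32(R/\rho^*)^2/\epsilon$ in time $O(Md|C|+|C|\,T(|C|))$.*

*Proof sketch (full proof in Appendix A.2):* Pair the added example with a support vector of the opposite label. The bias cancels, and the proof of Lemma 3.1 applies with $2R$ in place of $R$. ■

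## 5 Conclusions

The maximum margin coreset bound follows from two elementary inequalities on the length of the weight vector and one telescoping sum. Measuring that length against a target slightly beyond the optimum lets a single count replace both stages of the earlier analyses. The count uses only inner products, so the size bounds hold unchanged in a kernel feature space.

## A Appendix: Full Proofs

### A.1 Full Proof of Lemma 3.1

*Proof:* Scaling all examples by a common positive factor changes neither $R/\rho^*$ nor the choices of the algorithm, so assume $\rho^*=1$. Then

$$1-\delta_i\;\le\;\|\mathbf w_i\|\;\le\;1.\tag{2}$$

The left inequality is (1) combined with $\rho(\mathbf w_i,D)\le1$. The right one holds because $F(C_i)$ contains the unit vector $\mathrm{SVM}(D)$. If the algorithm halts in round $i$, then (1) and (2) give $\rho(\mathbf w_i,D)\ge1-\epsilon$, so $C_i$ is a coreset.

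Suppose instead that round $i$ adds $(\mathbf x,y)$, so that $\delta_i>\epsilon$. Since $\mathbf w_{i+1}$ satisfies the new constraint,

$$\delta_i\le y(\mathbf w_{i+1}-\mathbf w_i)\cdot\mathbf x\le R\,\|\mathbf w_{i+1}-\mathbf w_i\|.$$

Also $\mathbf w_i\cdot(\mathbf w_{i+1}-\mathbf w_i)\ge0$, for otherwise moving slightly from $\mathbf w_i$ toward $\mathbf w_{i+1}$ would give a shorter vector in the convex set $F(C_i)$. Therefore

$$\|\mathbf w_{i+1}\|^2-\|\mathbf w_i\|^2\;\ge\;\|\mathbf w_{i+1}-\mathbf w_i\|^2\;\ge\;\delta_i^2/R^2.\tag{3}$$

Put $g_i=1+\epsilon-\|\mathbf w_i\|$. Dividing (3) by $\|\mathbf w_{i+1}\|+\|\mathbf w_i\|\le2$ gives $g_i-g_{i+1}\ge\delta_i^2/(2R^2)$. Together with (2), this shows $\epsilon\le g_{i+1}\le g_i\le\epsilon+\delta_i\le2\delta_i$. Hence

$$\frac1{g_{i+1}}-\frac1{g_i}=\frac{g_i-g_{i+1}}{g_i\,g_{i+1}}\ge\frac{\delta_i^2/(2R^2)}{4\delta_i^2}=\frac1{8R^2}.$$

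Since $0<1/g_i\le1/\epsilon$ in every round, at most $8R^2/\epsilon$ examples are added.

Each added example violates its constraint and so is new. There are thus $|C|$ rounds, each consisting of one SVM call on at most $|C|$ examples and one scan of $D$ in $O(Md)$ time. ■

### A.2 Full Proof of Lemma 4.1

*Proof:* The only step of Appendix A.1 affected by the bias is the bound $\delta_i\le R\|\mathbf w_{i+1}-\mathbf w_i\|$. Let round $i$ have hypothesis $(\mathbf w_i,b_i)$ and add $(\mathbf x,y)$.

Some example $(\mathbf x',-y)\in C_i$ satisfies its constraint with equality. Otherwise, adding a small positive multiple of $y$ to $b_i$ would make every constraint of $C_i$ strict. The hypothesis could then be scaled down, contradicting the minimality of $\|\mathbf w_i\|>0$.

Adding the constraint values of these two examples cancels the bias, giving

$$y\,\mathbf w_i\cdot(\mathbf x-\mathbf x')=2-\delta_i\qquad\text{and}\qquad y\,\mathbf w_{i+1}\cdot(\mathbf x-\mathbf x')\ge2.$$

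Subtracting and using $\|\mathbf x-\mathbf x'\|\le2R$, we get $\delta_i\le2R\,\|\mathbf w_{i+1}-\mathbf w_i\|$. The rest of Appendix A.1 now applies with $2R$ in place of $R$. At most $32(R/\rho^*)^2/\epsilon$ examples are added to the initial two, and the running time is bounded as before. ■
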